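\documentclass{llncs}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\ui}{{(i)}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newsavebox{\savepar}
\newenvironment{boxit}
 {\begin{center}\begin{lrbox}{\savepar}\begin{minipage}[t]{4.6in}}
 {\end{minipage}\end{lrbox}\fbox{\usebox{\savepar}}\end{center}}
\newcommand{\bcaption}[1]{\begin{center}\underline{\textit{#1}}\end{center}}

\begin{document}

\title{The Limits of Online Stochastic Service Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Placing cloud services according to their risk can greatly reduce the cost of overflow. The known method begins by sorting all the services, while real services often arrive one at a time and stay where they are put. We determine how much of the gain survives in the worst case, for independent normal demands that may be split among $k$ datacenters, and for both expected overflow and overflow probability. Suppose that a fraction $\alpha$ of the capacity is promised to remain spare, and let $\theta$ be the supremum of the exponents for which an online algorithm can guarantee cost $O(\OPT^\theta)$. As $\alpha\to0$, $\theta$ tends to $1/k$ for any fixed capacities. For equal capacities it is $(1+o(1))(\frac1k+\frac\alpha2\ln\frac1\alpha)$, uniformly in $k$. If the capacities are equal and the total mean demand is announced, it is $(1+o(1))/\ln\min\{k,1/\alpha\}$ as this minimum grows. The impossibility results hold for randomized algorithms, and the matching algorithms are deterministic.
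\end{abstract}

\section{Introduction}

A company that has booked capacity in several datacenters must decide where to run each of its services. Demands fluctuate, and a datacenter whose demand exceeds its capacity incurs a cost. Shabtai, Raz and Shavitt \cite{SRS15} studied this problem for independent normal demands under three cost functions: the expected deviation above capacity (SP-MED), the worst overflow probability of a datacenter (SP-MWOP), and the probability that some datacenter overflows (SP-MOP). Their answer is the \emph{risk unbalancing principle}. One sorts the services by variance to mean ratio (VMR) and gives each datacenter, or \emph{bin}, a consecutive part of the list. In their simulations this clearly beats balancing the mean load.

Load balancing, however, works online, and sorting does not. We ask how far the result of \cite{SRS15} can be improved in this direction. Can an algorithm that places each service on arrival, and never moves it, keep the advantage of risk unbalancing?

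It turns out that when spare capacity is scarce no online algorithm comes within any constant factor of the optimal cost $\OPT$. The loss is in the exponent. We therefore look for the best $\theta$ for which cost $O(\OPT^\theta)$ can be guaranteed, given a promise that the total mean demand leaves at least a fraction $\alpha$ of the capacity spare. The offline optimum has $\theta=1$. With $k$ equal bins, splitting every service evenly, which ignores risk altogether, guarantees every exponent below $\max\{1/k,\alpha\}$. For each of the three cost functions we prove the following.
\begin{itemize}
\item For any fixed capacities, the best exponent tends to $1/k$ as $\alpha\to0$ (Theorem~\ref{thm:fixed}). With two nearly full datacenters, one cannot guarantee essentially less than $\sqrt{\OPT}$. For equal bins, the whole worst-case advantage over the even split disappears in this limit.
\item For equal bins, the best exponent is $(1+o(1))(\frac1k+\frac\alpha2\ln\frac1\alpha)$ as $\alpha\to0$, uniformly in $k$ (Theorem~\ref{thm:many}). Thus, with many bins, the exponent $\alpha$ of the even split can be improved by a factor of about $\frac12\ln\frac1\alpha$, and by no more.
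\item For equal bins and a total mean demand that is known in advance, the best exponent is $(1+o(1))/\ln\min\{k,1/\alpha\}$ as $\min\{k,1/\alpha\}\to\infty$ (Theorem~\ref{thm:known}). This one number turns a linear loss into a logarithmic one, but does not remove it.
\end{itemize}

We work with fractional placements, as in the optimality theorem of \cite{SRS15}. The same thresholds hold for services that cannot be split, on long inputs in which no service is dominant (Theorem~\ref{thm:integral}). Our impossibility results use no complexity assumption. They concern guarantees that hold at every scale of risk: the hard inputs have widely spread VMRs and very small optimal costs. They do not apply to an algorithm that only has to meet one overflow probability fixed in advance.

\section{Related work}

Packing random demands was initiated by Kleinberg, Rabani and Tardos \cite{KRT00} and continued by Goel and Indyk \cite{GI99}. For normal demands, online algorithms with a constant competitive ratio were given by Wang, Meng and Zhang \cite{WMZ11}, by Breitgand and Epstein \cite{BE12}, whose ratio is $2+\eps$, and by Cohen, Keller, Mirrokni and Zadimoghaddam \cite{CKMZ19}. In these three papers the overflow probability is prescribed and the number of bins is minimized. Such guarantees say little when the bins are given and nearly full. Sorting by VMR is due to \cite{BE12}, and so is the use of VMR classes in an online algorithm, which we borrow in Appendix~\ref{app:known}.

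Our model and cost functions are those of \cite{SRS15}, developed further in \cite{SRS18a,SRS18b}. That work is offline. The closest online work is by Wang, Seah, Xu, Xu and Huang \cite{WSX26}. They place batches of tasks on a fixed set of servers so as to minimize the largest ratio of standard deviation to spare capacity, which is the reciprocal of our margin. They show that the problem for one batch is NP-hard and evaluate a greedy algorithm with local search experimentally. The first inequality in the proof of Lemma~\ref{lem:Z} is their Proposition~2. We know of no earlier competitive bounds for the three cost functions on a fixed set of bins.

Announcing the total load is a standard relaxation in deterministic scheduling. For makespan it changes only the constant in the competitive ratio \cite{AH12,KKG15}.

\section{The speed limit principle: An overview of the technique}

This section is informal. All three costs behave like $e^{-\Delta^2/2}$, where the \emph{margin} $\Delta$ is the least spare capacity of a bin, measured in that bin's standard deviations. An exponent $\theta$ therefore amounts to keeping a $\sqrt\theta$ fraction of the optimal margin.

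Consider unit bins with total spare capacity $S$. A \emph{burst} arrives, that is, a service with a small mean $m$ and a variance $W$ much larger than everything seen before. The offline optimum unbalances risk. It packs the old services tightly, gathers the spare capacity in about $\lceil S\rceil$ bins, and puts the burst there. Its squared margin is about $S^2/(\lceil S\rceil W)$.

An online algorithm cannot gather spare capacity. If one of its bins has spare capacity $s$ and takes a fraction $x$ of the burst, then $s^2/(xW)$ must be at least $\theta$ times the optimal squared margin. So $s$ drops by at most $ms^2\lceil S\rceil/(\theta S^2)$. We call this the \emph{speed limit principle}: along a sequence of bursts,
\[
 d\Bigl(\frac1s\Bigr)\le\frac1\theta\Bigl(\frac1{S^2}+\frac1S\Bigr)\,|dS| .
\]
In the end some bin has $s\le S/k$, and it cannot get there if $\theta$ is too large. The two terms on the right give the terms $1/k$ and $\frac\alpha2\ln\frac1\alpha$ of our bound.

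If the total mean is known, only the final value of $S$ matters, and the bins can be filled one after another. But the $r$-th last bin to be filled then has only about $r$ units of demand left in which to reduce its spare capacity. It is left with an amount proportional to $1/r$, and the harmonic sum gives the logarithm.

The algorithms for equal bins drive nearly full bins at the speed limit. The difficulty is that an input need not consist of bursts, so variance that a bin took earlier may remain significant. We control it by separating the services according to VMR while a bin receives the bulk of its load.

\section{Formal treatment}

There are $k\ge2$ bins with positive capacities $c_j$, scaled so that the largest is $1$. Put $c=\sum_jc_j$ and $\kappa=c/\min_jc_j$. The bins are \emph{equal} if all $c_j=1$. An input is a nonempty finite sequence of services with independent normal demands. Service $i$ has mean $\mu^\ui>0$, variance $V^\ui>0$ and VMR $\rho^\ui=V^\ui/\mu^\ui$. We write
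\[
 \mu=\sum_i\mu^\ui,\qquad V=\sum_iV^\ui,\qquad S=c-\mu,\qquad A=\sum_i\mu^\ui\sqrt{\rho^\ui}.
\]

A \emph{placement} splits each service among the bins. As in \cite{BE12,SRS15}, a fraction $x$ of service $i$ has mean $x\mu^\ui$ and variance $xV^\ui$. Let $\mu_j$ and $V_j=\sigma_j^2$ be the total mean and variance in bin $j$. Its \emph{spare capacity} is $s_j=c_j-\mu_j$, and $\Delta_j=s_j/\sigma_j$, with $\Delta_j=\infty$ for an empty bin. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $g(x)=\phi(x)-x(1-\Phi(x))$ be the expected excess of a standard normal variable over $x$. The costs of SP-MED, SP-MWOP and SP-MOP are
\[
 \sum_j\sigma_jg(\Delta_j),\qquad \max_j\bigl(1-\Phi(\Delta_j)\bigr),\qquad 1-\prod_j\Phi(\Delta_j).
\]
Fix any one of them, and let $\OPT$ be the optimal cost of a placement.

\subsection{What do we ask of an online algorithm?}

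Fix $\alpha\in(0,1)$. An input is \emph{legal} if $S\ge\alpha c$ and $V^\ui\le(\mu^\ui)^2$ for all $i$. Both conditions have counterparts in \cite{SRS15}, where spare capacity is measured relative to $\mu$ instead of $c$. An online algorithm knows the capacities and $\alpha$. It places each service irrevocably upon seeing its mean and variance, without knowing whether more services will come. It may be randomized.

\begin{definition}
An online algorithm \emph{guarantees exponent} $\theta\in(0,1]$ if there is a constant $C$, which may depend on the bins and on $\alpha$, such that its expected cost is at most $C\cdot\OPT^\theta$ on every legal input. Let $\theta^*$ be the supremum of the exponents that can be guaranteed. Let $\theta^+$ be the same supremum for algorithms that are told $\mu$ in advance.
\end{definition}

\subsection{Three cost functions and one margin}

The \emph{margin} of a placement is $\min_j\Delta_j$, and $\Delta^*$ is the supremum of the margins of all placements of an input. A bin is \emph{$z$-safe} if $s_j\ge z\sigma_j$.

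\begin{lemma}\label{lem:Z}
If $S>0$, then $0<\Delta^*\le Z$, where
\[
 Z=\min\Bigl\{\frac S{\sqrt V},\ \sqrt{\frac SV},\ \frac SA\Bigr\}.
\]
\end{lemma}
\begin{proof}
Splitting every service in proportion to the capacities gives a positive margin. In any placement with margin $\Delta>0$ we have $s_j,\mu_j\in[0,1]$ and $\Delta\sigma_j\le s_j$. Hence $\Delta^2V\le\sum_js_j^2\le\min\{S^2,S\}$. By Cauchy--Schwarz, the pieces in bin $j$ contribute at most $\sqrt{\mu_jV_j}\le\sigma_j$ to $A$. So $\Delta A\le S$. \qed
\end{proof}

The next lemma lets us forget the cost function. It follows from Gaussian tail estimates and is proved in Appendix~\ref{app:margin}.

\begin{lemma}\label{lem:margin}
The following hold whether or not $\mu$ is announced.
\begin{enumerate}
\item[(a)] A deterministic online algorithm that has margin at least $\sqrt\theta Z$ on every input with $S\ge\alpha c$ guarantees every exponent below $\theta$.
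\item[(b)] Suppose that an exponent larger than $\theta>0$ can be guaranteed. Take finitely many inputs with $S\ge\alpha c$ and arbitrary variances, all with the same $\mu$ if $\mu$ is announced. Then these inputs have placements that agree on common prefixes, each with margin at least $\sqrt\theta$ times the $\Delta^*$ of its input.
\end{enumerate}
\end{lemma}

For example, the even split on equal bins has squared margin $S^2/(kV)\ge\max\{1/k,\alpha\}Z^2$. This gives the exponent quoted in the introduction.

\section{The case of fixed bins}

\subsection{The hard sequence}

We start with the speed limit. The spare capacity of a bin at a given time refers to the services placed up to that time.

\begin{lemma}\label{lem:speed}
Suppose that a placement has margin at least $\Delta>0$. If a service with mean $m$ and variance $W$ lowers the spare capacity of a bin from $s$ to $s'$, then
\[
 \frac1{s'}-\frac1s\le\frac m{W\Delta^2}.
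\]
\end{lemma}
\begin{proof}
The final spare capacity of the bin is positive and at most $s'$. Its final variance is at least $W(s-s')/m$. Thus $s'^2\ge\Delta^2W(s-s')/m$, and $1/s'-1/s\le(s-s')/s'^2$. \qed
\end{proof}

Next we show what the offline optimum can do with a burst.

\begin{lemma}\label{lem:burst}
Consider an input with $S>0$, and one of its services, with mean $m$ and variance $W$. Suppose that at least $q=\lceil S+m\rceil$ bins have capacity $1$. If $W\to\infty$ while everything else is fixed, then $\liminf W(\Delta^*)^2\ge S^2/q$.
\end{lemma}
\begin{proof}
Choose $q$ unit bins and a small $\eps>0$. Place the other services so that every bin $j$ has spare capacity $\eps(S+m)c_j/c$, plus $(1-\eps)(S+m)/q$ if it is chosen. This is possible because these numbers lie in $(0,c_j]$ and sum to $S+m$. Split the remaining service evenly among the chosen bins. An unchosen bin has a positive $\Delta_j$ that does not depend on $W$. A chosen bin has spare capacity at least $(S-\eps(S+m))/q$ and variance $W/q+O(1)$. Let $W\to\infty$ and then $\eps\to0$. \qed
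\end{proof}

The hard inputs below are the prefixes of a single sequence. So the bound holds even for an algorithm that knows the sequence and is ignorant only of where it stops.

\begin{lemma}\label{lem:hard}
Let $\alpha c<S_0<c$, and suppose that the bins are equal or that $S_0\le1$. Then
\[
 \theta^*\le\frac1k+\frac{\alpha c}k\Bigl(\frac{\kappa\sqrt{\theta^*}}{S_0}+\ln\frac{S_0}{\alpha c}\Bigr).
\]
\end{lemma}
\begin{proof}
Fix $0<\theta<\theta^*$, a small $\eta>0$ and an integer $T$. Put $m=(S_0-\alpha c)/T$ and $S_t=S_0-tm$. Service $0$ has mean $c-S_0$ and variance $1$. For $1\le t\le T$, service $t$ has mean $m$ and variance $W_t$. Let $\Delta_t^*$ be the optimal margin for services $0,\dots,t$. By Lemma~\ref{lem:burst} we can choose $W_1,\dots,W_T$ in turn so that
\[
 W_t(\Delta_t^*)^2\ge(1-\eta)\frac{S_t^2}{1+S_{t-1}}.
\]
Apply Lemma~\ref{lem:margin}(b) to the $T+1$ prefixes. Let $s_j(t)$ be the spare capacity of bin $j$ after service $t$.

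The proportional split shows that $\Delta_0^*\ge S_0/\sqrt\kappa$. If bin $j$ receives at most a fraction $c_j/c$ of service $0$, then $s_j(0)\ge S_0/\kappa$. Otherwise its standard deviation is at least $1/\sqrt\kappa$, and $s_j(0)\ge\sqrt\theta\Delta_0^*/\sqrt\kappa$. In both cases $s_j(0)\ge\sqrt\theta S_0/\kappa$.

Some bin has $s_j(T)\le\alpha c/k$. Apply Lemma~\ref{lem:speed} to this bin and the last service of each prefix, and sum:
\[
 \frac k{\alpha c}\le\frac1{s_j(T)}\le\frac\kappa{\sqrt\theta S_0}+\frac1{(1-\eta)\theta}\sum_{t=1}^Tm\,\frac{1+S_{t-1}}{S_t^2}.
\]
As $T\to\infty$, the sum tends to $\int_{\alpha c}^{S_0}(u^{-2}+u^{-1})\,du\le\frac1{\alpha c}+\ln\frac{S_0}{\alpha c}$. Multiply by $\theta\alpha c/k$, and let $\eta\to0$ and $\theta\to\theta^*$. \qed
\end{proof}

\subsection{The pooling algorithm}

The following step is used in all our algorithms.

\begin{boxit}
\bcaption{Pooling a service into a set $J$ of $z$-safe bins}
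Go over the bins of $J$ in any order. Give each bin as much of what remains of the service as it can take while staying $z$-safe.
\end{boxit}

\begin{lemma}\label{lem:pool}
Let the service have mean $m$, and let $V$ be at least its variance plus the variance already in $J$. If $\sum_{j\in J}s_j-m\ge z\sqrt{|J|V}$, then pooling places the whole service.
\end{lemma}
\begin{proof}
Otherwise every bin of $J$ ends with $s_j=z\sigma_j$. By Cauchy--Schwarz their total spare capacity is then at most $z\sqrt{|J|V}$, although they received mean less than $m$. This contradicts the hypothesis. \qed
\end{proof}

\begin{theorem}\label{thm:fixed}
For any capacities and any $\alpha<1/c$,
\[
 \frac1k\le\theta^*\le\frac1k+\alpha\Bigl(\kappa+\ln\frac1\alpha\Bigr).
\]
The first inequality holds for every $\alpha$.
\end{theorem}
\begin{proof}
The second inequality follows from Lemma~\ref{lem:hard} with $S_0=1$, since $1<c\le k$. For the first, pool each service into all the bins with $z=S/\sqrt{kV}$, where $S$ and $V$ refer to the input up to and including that service. As $z$ decreases over time, the bins are $z$-safe beforehand, and Lemma~\ref{lem:pool} applies. The margin is at least $Z/\sqrt k$, and Lemma~\ref{lem:margin}(a) finishes the proof. \qed
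\end{proof}

\section{The case of many equal bins}

We now allow $k$ to be large compared with $1/\alpha$. Lemma~\ref{lem:hard} remains sharp, including its leading constant.

\begin{theorem}\label{thm:many}
Let the bins be equal and put $L=\ln(1/\alpha)$. As $\alpha\to0$, uniformly in $k\ge2$,
\[
 \theta^*=\Bigl(1+O\Bigl(\frac{\ln L}L\Bigr)\Bigr)\Bigl(\frac1k+\frac{\alpha L}2\Bigr).
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:hard} with $S_0=kL\sqrt\alpha$ gives
\[
 \theta^*\le\frac1k+\frac{\sqrt{\alpha\theta^*}}L+\frac{\alpha L}2+\alpha\ln L .
\]
The even split shows that $\theta^*\ge\alpha$, so the second term is at most $\theta^*/L$. This bounds $\theta^*$ from above. The matching algorithm is in Appendix~\ref{app:many}. \qed
\end{proof}

That algorithm has two stages. The first nearly fills almost all the bins, while confining risky services to a few of them. The second fills the quiet bins at the speed limit and pools the rest of the demand into the other bins.

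\section{The case of a known total}

When $\mu$ is announced, the input can no longer stop unexpectedly. It can still switch to services of negligible risk, and this is enough to force a logarithmic loss.

\begin{theorem}\label{thm:known}
Let the bins be equal and put $\Lambda=\ln\min\{k,1/\alpha\}$. As $\Lambda\to\infty$,
\[
 \theta^+=\frac{1+o(1)}\Lambda .
\]
\end{theorem}
\begin{proof}
The algorithm is in Appendix~\ref{app:known}. Here we bound $\theta^+$ from above. Fix $0<\theta<\theta^+$ and a small $\eta$ such that $1/\eta$ is an integer. Put $q=\lfloor\alpha k\rfloor+1$. Then $k/q\ge e^\Lambda/2$, so $q/\eta<k$ for large $\Lambda$. Let $m$ be the reciprocal of an integer so large that $S=q-m$ satisfies $S\ge\alpha k$ and $S^2/q>(1-\eta)q$. Put $T=(k-S)/m$.

For $1\le t\le T$, input $I_t$ starts with $t$ services of mean $m$ and variances $W_1,\dots,W_t$. If $t<T$, it ends with one more service, of mean $(T-t)m$ and variance $1$. All these inputs have total mean $k-S$. By Lemma~\ref{lem:burst}, choose the $W_t$ in turn so that $W_t\Delta^*(I_t)^2\ge(1-\eta)q$. Apply Lemma~\ref{lem:margin}(b), and let $s_j(t)$ be the spare capacity of bin $j$ after $t$ services of $I_T$. These services are placed in the same way in $I_t$, so Lemma~\ref{lem:speed} gives
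\begin{equation}\label{eq:known}
 \frac1{s_j(t)}-\frac1{s_j(t-1)}\le\frac m{(1-\eta)\theta q}.
\end{equation}

Take an integer $u$ with $q/\eta<u\le k$, and the time $t$ at which $\sum_js_j(t)=u$. The bins with $s_j(t)\le s_j(T)/\eta$ contribute at most $q/\eta$ to this sum, and any bin contributes at most $1$. Hence at least $u-q/\eta$ bins have $s_j(t)>s_j(T)/\eta$. The mean still to come is at most $u$, so by (\ref{eq:known}) each of these bins satisfies
\[
 \frac{1-\eta}{s_j(T)}\le\frac1{s_j(T)}-\frac1{s_j(t)}\le\frac u{(1-\eta)\theta q}.
\]
Thus the $(u-q/\eta)$-th largest of the numbers $s_j(T)$ is at least $(1-\eta)^2\theta q/u$. Summing over $u$,
\[
 q\ge\sum_js_j(T)\ge(1-\eta)^2\theta q\sum_{u=q/\eta+1}^k\frac1u\ge(1-\eta)^2\theta q\Bigl(\Lambda-\ln\frac4\eta\Bigr).
\]
Since $\eta$ is arbitrary, $\theta^+\le(1+o(1))/\Lambda$. \qed
\end{proof}

\section{Integral placements}

A placement is \emph{integral} if it splits no service. To pass to integral placements, \cite{SRS15} assumes that no service is dominant. In the same spirit, call an input with $n$ services \emph{fine} if $\mu^\ui\le n^{-4/5}\mu$ and $V^\ui\le n^{-4/5}V$ for every $i$. In Appendix~\ref{app:integral} we prove:

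\begin{theorem}\label{thm:integral}
Theorems \ref{thm:fixed}--\ref{thm:known} remain true if both the algorithm and the optimum are integral, and the guarantee is required only on fine legal inputs with at least $n_0$ services. Here $n_0$ may depend on the bins, on $\alpha$ and on the algorithm.
\end{theorem}

\begin{thebibliography}{12}

\bibitem{AH12} S. Albers and M. Hellwig. Semi-online scheduling revisited. \emph{Theoretical Computer Science} 443:1--9, 2012.

\bibitem{BE12} D. Breitgand and A. Epstein. Improving consolidation of virtual machines with risk-aware bandwidth oversubscription in compute clouds. In \emph{INFOCOM}, 2012.

\bibitem{CKMZ19} M. C. Cohen, P. W. Keller, V. Mirrokni and M. Zadimoghaddam. Overcommitment in cloud services: Bin packing with chance constraints. \emph{Management Science} 65(7), 2019. arXiv:1705.09335.

\bibitem{GI99} A. Goel and P. Indyk. Stochastic load balancing and related problems. In \emph{FOCS}, 1999.

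\bibitem{KKG15} H. Kellerer, V. Kotov and M. Gabay. An efficient algorithm for semi-online multiprocessor scheduling with given total processing time. \emph{Journal of Scheduling} 18, 2015.

\bibitem{KRT00} J. Kleinberg, Y. Rabani and \'E. Tardos. Allocating bandwidth for bursty connections. \emph{SIAM Journal on Computing} 30(1), 2000.

\bibitem{SRS15} G. Shabtai, D. Raz and Y. Shavitt. Stochastic service placement. arXiv:1503.02413, 2015.

\bibitem{SRS18a} G. Shabtai, D. Raz and Y. Shavitt. Risk aware stochastic placement of cloud services: The case of two data centers. In \emph{Algorithmic Aspects of Cloud Computing}, Springer, 2018.

\bibitem{SRS18b} G. Shabtai, D. Raz and Y. Shavitt. Risk aware stochastic placement of cloud services: The multiple data center case. In \emph{Algorithmic Aspects of Cloud Computing}, Springer, 2018.

\bibitem{Sp77} J. Spencer. Balancing games. \emph{Journal of Combinatorial Theory, Series B} 23, 1977.

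\bibitem{WSX26} L. Wang, W. K. G. Seah, G. Xu, X. Xu and B. Huang. Minimizing bottleneck overload risk in online edge task placement under workload uncertainty. arXiv:2611.04425, 2026.

\bibitem{WMZ11} M. Wang, X. Meng and L. Zhang. Consolidating virtual machines with dynamic bandwidth demand in data centers. In \emph{INFOCOM}, 2011.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:margin}: Costs and margins}
\label{app:margin}

We use three standard facts. For $x\ge0$, both $g(x)$ and $1-\Phi(x)$ are at most $e^{-x^2/2}$. The function $g$ is decreasing and $g(x)\ge1-\Phi(x+1)$. As $x\to\infty$, $1-\Phi(x)=e^{-(1+o(1))x^2/2}$.

On a legal input $\sigma_j\le\sqrt V\le\mu\le k$. So under each cost function, a placement with margin $\Delta\ge0$ satisfies
\begin{equation}\label{eq:cost}
 \mathrm{cost}\le k^2e^{-\Delta^2/2}.
\end{equation}

\paragraph{Part (a).}
Fix $\eta\in(0,1)$ and put $\delta=\eta\alpha/k$. If every capacity is increased by $\delta$, the capacities are at most $1+\eta$ and the total spare capacity is at most $(1+\eta)S$. The proof of Lemma~\ref{lem:Z}, applied to these capacities, shows that every placement has a nonempty bin with $(s_j+\delta)/\sigma_j\le(1+\eta)^2Z$. This bin overflows by at least $\delta$ with probability at least $1-\Phi((1+\eta)^2Z)$. Hence, for all three costs,
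\[
 \OPT\ge\delta\bigl(1-\Phi((1+\eta)^2Z)\bigr)\ge C'e^{-(1+\eta)^5Z^2/2},
\]
where $C'>0$ does not depend on the input. By (\ref{eq:cost}) the algorithm pays at most $k^2e^{-\theta Z^2/2}$. It therefore guarantees every exponent up to $\theta/(1+\eta)^5$.

\paragraph{Part (b).}
Let an algorithm guarantee $\theta_1>\theta$. Multiply all variances by $\eps^2$. This divides all margins by $\eps$, and makes the inputs legal if $\eps$ is small. Fix one of the inputs. Below, $\Delta^*$, $\sigma_j$ and $\rho^\ui$ denote unscaled values. By (\ref{eq:cost}), the expected cost of the algorithm on the scaled input is $O(\exp(-\theta_1(\Delta^*)^2/2\eps^2))$.

Call a placement \emph{bad} if its unscaled margin is below $\sqrt\theta\Delta^*$. A bin attaining that margin satisfies
\[
 c_j<\mu_j+\Delta^*\sigma_j\le\sigma_j^2/\min_i\rho^\ui+\Delta^*\sigma_j ,
\]
so $\sigma_j$ is at least a positive number that depends only on the bins and the input. Hence every bad placement has scaled cost at least $\exp(-(\theta+o(1))(\Delta^*)^2/2\eps^2)$, uniformly as $\eps\to0$. By Markov's inequality, the probability that the algorithm produces a bad placement tends to $0$. By a union bound, for small $\eps$ some outcome of the random choices is good for all the inputs. With this outcome fixed, the placements agree on common prefixes. \qed

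\section{Proof of Theorem \ref{thm:many}: The two stage algorithm}
\label{app:many}

Throughout, $\alpha$ is below a sufficiently small absolute constant. If $k\le1/(\alpha L^2)$, then $\alpha L/2\le1/(2kL)$ and Theorem~\ref{thm:fixed} suffices. So assume $k>1/(\alpha L^2)$.

\subsection{The schedule}

Put $b=\lfloor k/L^6\rfloor\ge k/(2L^6)$ and $M=b\sqrt\alpha/L^3$. Define
\[
 H(S)=\begin{cases}\ln(1+M/S),&S\ge1,\\[2pt] \ln(1+M)+\frac M{1+M}\bigl(\frac1S-1\bigr),&0<S\le1,\end{cases}
\]
and let
\[
 \theta=(1-1/L)\,\alpha H(\alpha k),\qquad f(S)=\frac\theta{H(S)},\qquad s_*=f(4b).
\]
In the second stage most bins will have spare capacity $f(S)$ when the total spare capacity is $S$.

\begin{lemma}\label{lem:schedule}
The schedule has the following properties.
\begin{enumerate}
\item[(i)] $\theta=(1+O(\frac{\ln L}L))(\frac1k+\frac{\alpha L}2)$. In particular, $\alpha\le\theta\le2\alpha L^2$.
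\item[(ii)] $f$ is increasing and concave, $f(S)\ge\theta S/M$, and $\min\{S,S^2\}f'(S)\le f(S)^2/\theta$.
\item[(iii)] For $S\ge\alpha k$ we have $f'(S)\le f(S)/S\le(1-1/L)/k$.
\item[(iv)] $4L^3\sqrt\theta\le s_*\le b/k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $M/(\alpha k)=\Theta(\alpha^{-1/2}L^{-9})$. If $\alpha k\ge1$, then $H(\alpha k)=L/2+O(\ln L)$ and $1/k\le\alpha$. If $L^{-2}<\alpha k<1$, then $\ln(1+M)=L/2+O(\ln L)$ and $M/(1+M)=1-O(1/L)$. The estimate follows in both cases.

(ii) The function $H$ is continuously differentiable, also at $1$. It satisfies $H(S)\le M/S$ and $0<-H'(S)\le1/\min\{S,S^2\}$. Since $f'=-H'f^2/\theta$, only concavity remains. For $S\ge1$,
\[
 M/H(S)=\int_0^1S^t(S+M)^{1-t}\,dt ,
\]
which is an average of concave functions. For $S\le1$ we have $1/H(S)=S/(pS+p')$ with $p'=M/(1+M)$ and $p=\ln(1+M)-p'\ge0$, which is also concave.

(iii) As $f$ is concave and tends to $0$ at $0$, the ratio $f(S)/S$ is nonincreasing and at least $f'(S)$. At $S=\alpha k$ it equals $(1-1/L)/k$.

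(iv) By (i) and (ii), $s_*\ge4b\theta/M=4L^3\theta/\sqrt\alpha\ge4L^3\sqrt\theta$. Also $H(4b)\ge M/(8b)$, so $s_*\le16L^5\sqrt\alpha\le b/k$. \qed
\end{proof}

\subsection{The algorithm and its margin}

Here $S,V,A,Z$ refer to the input so far, including the current service, and $z=\sqrt{\theta S/V}\ge\sqrt\theta Z$. Note that $z$ decreases over time. A \emph{block} is a set of $b$ bins that share evenly whatever the block receives. It is \emph{full} when its total mean is $m_0=b(1-s_*)\ge b/2$. If a block fills or the first stage ends in the middle of a service, we cut the service into two with the same VMR. Cutting does not change the totals.

\begin{boxit}
\bcaption{The two stage algorithm}
\emph{Stage 1, until $S=4b$.} Keep a threshold $\tau$, initially $0$, and two open blocks, one \emph{calm} and one \emph{risky}.
\begin{itemize}
\item A service goes to the calm block if its VMR is at most $\tau$, and to the risky block otherwise.
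\item A full block is closed and replaced by a block of empty bins.
\item When a risky block closes, set $\tau\leftarrow\max\{e\tau,\alpha\bar\rho\}$, where $\bar\rho$ is the VMR of the block, that is, its variance divided by $m_0$.
\end{itemize}
A bin is \emph{quiet} if, at the end of Stage 1, it lies in a closed block whose VMR is at most $\tau$. Let $J$ be the set of all other bins.

\smallskip
\emph{Stage 2.} Give each quiet bin the part of the service that lowers its spare capacity to $f(S)$. Pool the rest into $J$ with parameter $z$.
\end{boxit}

\paragraph{Stage 1.}
Suppose that $F$ blocks are closed. Then $Fb(1-s_*)\le k-4b$, and $ks_*\le b$ gives $Fb\le k-3b$. So there are always enough bins for the two open blocks. Every bin has $V_j\le V/b$ and $s_j\ge s_*$. By Lemma~\ref{lem:schedule}(iv),
\[
 z^2V_j\le\theta k/b\le2\theta L^6\le s_j^2 ,
\]
so all bins are $z$-safe.

At the end of the stage $Fb+2b\ge k-4b$, so at most $6b$ bins lie outside the closed blocks. All closed calm blocks consist of quiet bins. So does every closed risky block other than the last $\lceil L\rceil$. Indeed, $\tau\ge\alpha\bar\rho$ just after such a block closes, and $\tau$ later grows by a factor of at least $e^L=1/\alpha$. Hence
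\begin{equation}\label{eq:J}
 |J|\le(L+7)b .
\end{equation}

Consider the last update of $\tau$, if there was one, and let $\tau'$ be the value before it. The block that closed then contains only services of VMR above $\tau'$, so $A\ge m_0\sqrt{\tau'}$. Its VMR is at most $V/m_0$. Therefore $\tau\le\max\{eA^2/m_0^2,\ \alpha V/m_0\}$ throughout Stage 2. Using $Z\le S/A$, $Z^2\le S/V$ and $\alpha\le S/k\le S/m_0$, and then Lemma~\ref{lem:schedule}(i) and (ii), we get
\begin{equation}\label{eq:tau}
 Z^2\tau\le\frac{eS^2}{m_0^2}\le\frac{11S^2}{b^2}\le\frac{11M^2f(S)^2}{b^2\theta^2}\le\frac{11}{L^6}\cdot\frac{f(S)^2}\theta .
\end{equation}

\paragraph{Stage 2.}
By concavity, a quiet bin has received at most a fraction $f'(S)$ of each service of this stage, where $S$ is the \emph{current} total spare capacity. By Lemma~\ref{lem:schedule}(iii) this is less than $1/k$, so a service always suffices for all the quiet bins. A quiet bin has variance at most $\tau+f'(S)V$. Since $Z^2V\le\min\{S,S^2\}$, inequality (\ref{eq:tau}) and Lemma~\ref{lem:schedule}(ii) give
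\[
 Z^2V_j\le(1+11/L^6)\,s_j^2/\theta .
\]

It remains to check that pooling succeeds. The bins of $J$ are $z$-safe beforehand. Placing the whole service leaves them total spare capacity at least $S-kf(S)\ge S/L$. By (\ref{eq:J}),
\[
 z^2|J|V=\theta S|J|\le\frac{2(L+7)}{L^4}\,\alpha kS\le\frac{S^2}{L^2},
\]
so Lemma~\ref{lem:pool} applies.

Thus the squared margin is always at least $\theta Z^2/(1+11/L^6)$. Lemmas \ref{lem:margin}(a) and \ref{lem:schedule}(i) complete the proof. \qed

\section{Proof of Theorem \ref{thm:known}: The refilling algorithm}
\label{app:known}

In this appendix $S$ is the \emph{final} total spare capacity, which is known. Fix a sufficiently small $\eta>0$, and let $\Lambda$ be sufficiently large in terms of $\eta$. Constants in $O(\cdot)$ are absolute, and those in $O_\eta(\cdot)$ depend only on $\eta$. By Lemma~\ref{lem:margin}(a), it suffices to reach squared margin $(1-O(\eta))Z^2/\Lambda$.

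\subsection{Reduction to bounded spare capacity}

Suppose that $S>2/\eta$. Put $b=\lfloor\eta S\rfloor\ge\eta S/2$, form $k'=\lfloor k/b\rfloor\ge2$ blocks of $b$ bins, and leave the other bins empty. Splitting evenly within blocks amounts to placing the services $(\mu^\ui/b,V^\ui/b)$ in $k'$ unit bins. In this new instance $V$ and $A$ are divided by $b$, and the total spare capacity $S'$ satisfies
\[
 1\le(1-\eta)S/b\le S'\le S/b\le2/\eta .
\]
So its value of $Z$ is at least $1-\eta$ times the original one. Also $k'\le2/(\eta\alpha)$. If instead $S\le2/\eta$, then already $k\le2/(\eta\alpha)$. In either case we may assume that
\begin{equation}\label{eq:reduced}
 S\le2/\eta\qquad\text{and}\qquad1+\ln k\le(1+\eta)\Lambda .
\end{equation}

\subsection{The algorithm}

Let $\theta=(1-C_0\eta)/\Lambda$, where the absolute constant $C_0$ is chosen below. Put
\[
 B=e^{2/\eta^2},\quad \ell=\lceil\log_Bk\rceil,\quad \beta=(1-\eta)^5,\quad \delta=\frac{\sqrt\theta S}\eta,\quad y_i=\delta B^{-i}\ \ (0\le i\le\ell).
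\]
Then $\delta\le\eta$ and $1\le\ell\le\min\{k-1,\eta^2\Lambda\}$.

When a service arrives, let $V$ and $A$ be the totals up to and including it. Compute $Z$ from them and the final $S$, and put $z=\sqrt\theta Z$. Thus $z$ is nonincreasing, and
\begin{equation}\label{eq:z}
 z^2V\le\theta S,\qquad z\sqrt V\le\eta\delta,\qquad zA\le\eta\delta .
\end{equation}
An \emph{epoch} is a maximal run of services with the same value of $\lfloor\log_\eta z\rfloor$. The \emph{class} of a service with VMR $\rho$ is the largest $i\le\ell$ such that $z\sqrt\rho\le\eta y_i$ on its arrival, or $0$ if there is no such $i$. We think of each service as poured continuously. The shares below change only finitely often during a service.

\begin{boxit}
\bcaption{The refilling algorithm}
\begin{itemize}
\item Keep one open bin for each class. When the spare capacity of the open bin of class $i$ falls to $y_i$, close it and open an empty bin for this class.
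\item At the start of an epoch, every closed bin $j$ records its spare capacity $h_j$ and becomes \emph{active}. If its spare capacity falls to its \emph{floor} $(1-\eta)h_j$, it is inactive for the rest of the epoch. A newly closed bin is inactive until the next epoch.
\item While a service of class $i$ is poured, an active bin takes the share
\[
 \frac{\beta h_j^2}{\theta S}\ \text{ if }i=0,\qquad\qquad\frac{h_j^2}{\delta y_i}\ \text{ if }i\ge1 .
\]
If the shares sum to more than $1$, scale them down to sum to $1$. Whatever is left goes to the open bin of class $i$.
\item If a bin closes and no empty bin remains, start the \emph{endgame}: pool all the remaining demand into the $\ell$ open bins, with the current $z$.
\end{itemize}
\end{boxit}

\subsection{The bins stay safe}

\begin{lemma}\label{lem:safe}
Up to and including the start of the endgame, all bins are $z$-safe.
\end{lemma}
\begin{proof}
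An open bin of class $i$ has $z\sigma_j\le\eta y_i\le s_j$. For $i=0$ this follows from (\ref{eq:z}). For $i\ge1$ it holds because the bin has mean at most $1$ and all its contents satisfy $z\sqrt\rho\le\eta y_i$.

Consider a closed bin with current spare capacity $s$. Number the epochs backwards, the current one being $d=0$. Let $z_d$ be the last value of $z$ in epoch $d$. Then $z\le\lambda_dz_d$, where $\lambda_0=1$ and $\lambda_d=\eta^{d-1}$ for $d\ge1$. The value $h$ that the bin recorded in epoch $d$ is at most $s/(1-\eta)^{d+1}$. We split $z^2V_j$ into three parts.
\begin{itemize}
\item \emph{What the bin received while open.} If it closed in epoch $d$ with spare capacity $y$, then $y\le s/(1-\eta)^d$. This part is at most $\eta^2y^2\lambda_d^2=O(\eta^2)s^2$.
\item \emph{Later services of classes $i\ge1$.} Such a service, with mean $m$ and VMR $\rho$, contributes at most $z^2\rho m\,h^2/(\delta y_i)\le(\eta h^2/\delta)\,zm\sqrt\rho$. By (\ref{eq:z}), epoch $d$ contributes at most $\eta^2h^2\lambda_d$. The sum over $d$ is $O(\eta^2)s^2$.
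\item \emph{Later services of class $0$.} In epochs $0$ and $1$ the share is at most $\beta(1-\eta)^{-4}s^2/(\theta S)$. By (\ref{eq:z}), these two epochs together contribute at most $(1-\eta)s^2$. An epoch $d\ge2$ contributes at most $h^2\lambda_d^2$, and these terms sum to $O(\eta^2)s^2$.
\end{itemize}
In total $z^2V_j\le(1-\eta+O(\eta^2))s^2\le s^2$. \qed
\end{proof}

\subsection{The closed bins leave enough spare capacity}

\begin{lemma}\label{lem:waste}
For a suitable $C_0$, the closed bins have total spare capacity at most $(1-\eta)S$ when the endgame starts.
\end{lemma}
\begin{proof}
We consider only the time before the endgame. Partition the classes into \emph{groups} $\{i\le\ell:\ p\le i\le3p/2\}$ for $p=0,1,2,4,7,\dots$, where each group starts right after the previous one ends. There are $O(\ln\Lambda)$ groups. Fix one, with first class $p$.

When mean $m$ enters the open bin of a class $i$ in this group, we say that \emph{weight} $y_im$ is placed. We claim that the weight placed in one epoch is at most
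\[
 w=2B\delta/\eta .
\]
Indeed, a service of class $i<\ell$ has $y_i<Bz\sqrt\rho/\eta$ on arrival. Within an epoch $z$ varies by a factor of at most $1/\eta$, so by (\ref{eq:z}) the sum of $zm\sqrt\rho$ over the epoch is at most $\delta$. Finally, class $\ell$ contributes at most $y_\ell k\le\delta$.

For a closed bin $j$ of the group, let $y(j)$ be its spare capacity when it closed. Let $X_j$ be the sum of $y(j')$ over the bins $j'$ of the group that closed no earlier than $j$, including $j$ itself. Each of these bins received mean at least $1-\eta$ while open, so together they received weight at least $(1-\eta)X_j$. At most $w$ of it was placed in the epoch in which $j$ closed. What was placed before that epoch lies in bins that were open at its start, one per class, and so amounts to at most $\sum_iy_i\le w$. Therefore the \emph{later} epochs, those after the one in which $j$ closed, carry weight at least
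\begin{equation}\label{eq:later}
 (1-\eta)X_j-2w .
\end{equation}
We distinguish three types of closed bins in the group.

\emph{Type 1: $X_j<2w/\eta$.} These are the most recently closed bins, and their total spare capacity is at most $2w/\eta$.

\emph{Type 2: bin $j$ reached its floor in at least $\eta X_j/w$ later epochs.} Then $s_j\le y(j)e^{-\eta^2X_j/w}$. The $X_j$ are the partial sums of the $y(j)$ in reverse closing order, so the total is at most $\int_0^\infty e^{-\eta^2x/w}dx=w/\eta^2$.

\emph{Type 3: all other bins.} By (\ref{eq:later}), the later epochs in which $j$ stayed active throughout carry weight at least $(1-3\eta)X_j$. Whenever an open bin receives anything, the shares are not scaled down. So if such an epoch carries weight $w'$, bin $j$ receives mean at least $Rh_j^2w'$ in it, where
\[
 R=\frac\beta{\theta S\delta}\ \text{ if }p=0,\qquad\qquad R=\frac1{\delta y_p^2}\ \text{ if }p\ge1 .
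\]
The reciprocal of its spare capacity then grows by at least $Rw'$. Hence $1/s_j\ge(1-3\eta)RX_j$. If $j$ is the $r$-th most recently closed bin of the group, then $X_j\ge r\delta B^{-3p/2}$. Summing over $r\le k$, the total for this type is at most
\[
 \frac{\theta S(1+\ln k)}{\beta(1-3\eta)}\ \text{ if }p=0,\qquad\qquad\frac{\delta^2B^{-p/2}(1+\ln k)}{1-3\eta}\ \text{ if }p\ge1 .
\]

Now sum over the groups, using (\ref{eq:reduced}). Types 1 and 2 contribute
\[
 O_\eta(\delta\ln\Lambda)=O_\eta(S\ln\Lambda/\sqrt\Lambda)\le\eta S .
\]
Type 3 with $p\ge1$ contributes $O(\eta^{-3}e^{-1/\eta^2})S\le\eta S$, because $\delta^2\Lambda\le2S/\eta^3$. Type 3 with $p=0$ contributes $(1+O(\eta))(1-C_0\eta)S$. The total is at most $(1-\eta)S$ if $C_0$ is a large enough absolute constant. \qed
\end{proof}

If the endgame never starts, Lemma~\ref{lem:safe} gives margin at least $\sqrt\theta Z$. Otherwise the closed bins receive nothing more, and remain safe. By Lemma~\ref{lem:waste}, the open bins would keep spare capacity at least $\eta S$ even after taking all the remaining demand. Since
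\[
 z\sqrt{\ell V}\le S\sqrt{\theta\ell}\le\eta S ,
\]
Lemma~\ref{lem:pool} shows that every pooling step succeeds. The final margin is again at least $\sqrt\theta Z$, which completes the proof of Theorem~\ref{thm:known}. \qed

\section{Proof of Theorem \ref{thm:integral}: Rounding online}
\label{app:integral}

\paragraph{The impossibility results.}
It suffices to prove Lemma~\ref{lem:margin}(b) in the new setting. Before scaling the variances, cut every service into $N$ equal services. For large $N$, the finitely many inputs are fine and have at least $n_0$ services. By continuity, they also have integral placements with margin at least $(1-\eta)\Delta^*$, where $\eta$ is chosen so that $\theta_1(1-\eta)^2>\theta$. An integral placement of the pieces is a fractional placement of the original services. So the proof in Appendix~\ref{app:margin} applies with $\theta_1(1-\eta)^2$ in place of $\theta_1$.

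\paragraph{Rounding.}
We use the classical greedy rule for balancing vectors in the Euclidean norm (see \cite{Sp77}), adapted to an unknown total variance. Fix $\eps>0$ and a fractional placement that is produced online. Let $V[t]$ be the total variance of the first $t$ services. Call service $t$ \emph{heavy} if $V^{(t)}>\eps t^{-3/4}V[t]$. On a fine input with $n$ large, a heavy service has $V[t]\le n^{-1/20}V/\eps\le\eps V$. So all heavy services together have variance at most $\eps V$.

Let $u\in\mathbb R^k$ be the difference between the integral and the fractional vectors of bin means. Let $v$ be the corresponding difference of variances, ignoring heavy services. Put service $t$ in a bin that minimizes the resulting value of
\[
 \|u\|^2+\|v\|^2/V[t]^2 .
\]
Replacing $V[t-1]$ by $V[t]$ does not increase this potential. A bin chosen at random according to the fractions would increase it in expectation by at most $(\mu^{(t)})^2+\eps^2t^{-3/2}$, and the best bin does no worse. The final potential is thus at most $k^2n^{-4/5}+3\eps^2\le4\eps^2$ for large $n$. Hence rounding adds at most $2\eps$ to the mean of a bin and at most $3\eps V$ to its variance.

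\paragraph{The algorithms.}
Fix a small $\eta>0$ and put $\gamma=\eta\alpha$. Divide all means by $1-\gamma$. The modified input has total spare capacity at least $(1-\eta)S$, and its value $Z'$ of $Z$ is at least $(1-\eta)^2Z$. Run the relevant fractional algorithm on it with promise $(1-\eta)\alpha$, and let $z=\sqrt\theta Z'\le k/\sqrt V$ be the margin that it ensures. With the true means, the same fractions satisfy
\[
 s_j\ge\gamma c_j+(1-\gamma)z\sigma_j .
\]
Round them with $\eps$ so small that $2\eps+k\sqrt{3\eps}\le\gamma\min_jc_j$. The term $\gamma c_j$ absorbs both rounding errors, so the integral placement has margin at least $(1-\gamma)z\ge(1-\eta)^3\sqrt\theta Z$. The integral optimum costs at least as much as the fractional one, so the proof of Lemma~\ref{lem:margin}(a) applies. Letting $\eta\to0$ gives the exponents of Theorems \ref{thm:fixed}--\ref{thm:known}. \qed

\end{document}
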